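# Sharp Thresholds for Gaussian-Kernel Spectral Clustering in High Dimensional Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines when the normalized Laplacian of a Gaussian kernel (with zero diagonal, as in the Ng–Jordan–Weiss method) is spectrally consistent, for $n$ observations of a bounded, fixed-dimensional signal in $p$-dimensional isotropic Gaussian noise. At fixed bandwidth and noise level, we find the exact exponent $\alpha_c$ at which consistency sets in for $n=e^{\alpha p}$. For $p^{1+\epsilon}\le n\le e^{o(p)}$, we find the exact critical bandwidth. From the usual random matrix scaling down to this bandwidth, the method reproduces principal component analysis. Below it, the leading nontrivial eigenvalues are spurious. We also find the exact vanishing noise level that a fixed bandwidth tolerates when $n=e^{o(p)}$. The main tool is an operator norm equivalent, valid for every square-integrable symmetric kernel and every data law, whose error is $\log n$ times the root-mean-square largest row norm.**

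## I. Introduction

Given $x_1,\ldots,x_n\in\mathbb R^p$, the Ng–Jordan–Weiss method [1] clusters the data from the leading eigenvectors of
$$L\triangleq D^{-\frac12}KD^{-\frac12},\qquad K_{ij}=e^{-\frac\beta2\|x_i-x_j\|^2}1_{i\ne j},$$
where $D$ is the diagonal matrix of the degrees $d_i=\sum_jK_{ij}$. Two theories describe this matrix. For fixed $p$ and $\beta$, its spectrum converges as $n\to\infty$ to that of an integral operator, which can reveal nonlinear clusters [2], [3]. For $n$ proportional to $p$ and $\beta$ of order $1/p$, Couillet and Benaych-Georges [4], [5], building on [6], showed that only a few derivatives of the kernel survive. They also pointed to the lack of a theory for general $p$ and $n$. How many samples are needed to pass from their picture to the classical one, and what happens on the way?

Other bandwidths are studied in [7] for $n$ proportional to $p$. Robustness to noise has been obtained from uniform concentration of the distances [8], which for noise of variance $\sigma^2$ requires $\beta\sigma^2\sqrt{p\log n}\to0$. High dimensional geometric graphs, whose weights are $0$ or $1$, are treated in [9], [10]. For $n=e^{\alpha p}$, Biroli and Mézard [11] analyzed kernel density estimators, hence individual degrees, as random energy models. To our knowledge, none of the thresholds below was known.

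For a bounded signal of fixed dimension in isotropic Gaussian noise, our main findings are:

- at fixed $\beta$ and noise level, the classical theory holds for $n=e^{\alpha p}$ when $\alpha>\alpha_c(\beta)$ and fails when $\alpha<\alpha_c(\beta)$, with $\alpha_c$ explicit;
- for unit noise, $p^{1+\epsilon}\le n\le e^{o(p)}$ and $\beta\gtrsim1/p$, the leading spectrum is that of principal component analysis (PCA) below an explicit critical $\beta$, and is spurious above it;
- at fixed $\beta$ and $n=e^{o(p)}$, the noiseless spectrum is recovered up to, and not beyond, $\beta\sigma^2=\frac23(\sqrt5-\sqrt2)\sqrt{\log n/p}$.

The positive halves rest on Theorem 1, which assumes nothing on the geometry of the data.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $A_i$ is the $i$-th row of $A$. We write $\lambda_j^+(A)$ for the $j$-th largest positive eigenvalue (zero if there is none), and $\lambda_j^-(A)=\lambda_j^+(-A)$. "With high probability" (w.h.p.) means with probability tending to one. Limits of random variables are in probability. The constants $C,c>0$ may change from line to line.

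## II. Model and Theoretical Results

Let first $\xi_1,\ldots,\xi_n$, $n\ge2$, be independent with an arbitrary law $\mu$.

*Theorem 1 (Operator equivalent):* Let $h\in L^2(\mu\otimes\mu)$ be symmetric, with integral operator $\mathcal H$. Set $H=\frac1n\{h(\xi_i,\xi_j)1_{i\ne j}\}$ and $r(\xi)=\int h(\xi,\cdot)^2d\mu$. Suppose that $\tau>0$ and $\delta\in[0,1]$ satisfy
$$\mathrm E[h^21_{|h|>n\tau}]+\mathrm E[r1_{r>n\tau^2}]\le\delta\tau^2.\tag{1}$$
Then, with probability at least $1-\delta-1/n$, there is a partial isometry $U:L^2(\mu)\to\mathbb R^n$ such that
$$\|H-U\mathcal HU^*\|+\|\mathcal H-U^*HU\|\le C\tau\log n,$$
with $C$ universal. In particular, $\sup_j|\lambda_j^\pm(H)-\lambda_j^\pm(\mathcal H)|\le C\tau\log n$. For $\delta>0$, condition (1) always holds with
$$\tau=8R/\sqrt\delta,\qquad R^2\triangleq\mathrm E\max_i\|H_i\|^2.$$

Thus the largest row controls the approximation, as it controls the norm of a matrix with i.i.d. centered entries [12].

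For a symmetric kernel $K(\xi,\xi')\ge0$ with positive, integrable degree function $d(\xi)=\int K(\xi,\cdot)d\mu$, define
$$\pi(\xi)=\frac{d(\xi)}{\mathrm Ed},\qquad P(\xi,\xi')=\frac{K(\xi,\xi')}{d(\xi)},\qquad \ell(\xi,\xi')=\frac{K(\xi,\xi')}{\sqrt{d(\xi)d(\xi')}}.$$
Let $\mathcal P$ and $\mathcal L$ be the operators with kernels $P$ and $\ell$ with respect to $\mu$. They act on $L^2(\pi\mu)$ and $L^2(\mu)$ and are unitarily equivalent.

*Corollary 1 (Bounded transitions):* Let $L$ be built from such a kernel, with zero diagonal. If $P\le M$, then, with probability at least $1-2/n$,
$$\sup_j|\lambda_j^\pm(L)-\lambda_j^\pm(\mathcal L)|\le C\sqrt{M/n}\,\log n.$$

We now turn to the Gaussian kernel, for which $P$ is unbounded and rare entries decide the outcome.

*Assumption 1 (Signal plus noise):* $\xi=(s,g)$ and $x=s+\sigma g$, where $0<\sigma\le1$ and $g\sim\mathcal N(0,I_p)$ is independent of $s$. The law of $s$ is fixed, centered, and has bounded support in $\mathbb R^m\times\{0\}$. The kernel is $e^{-\beta\|x-x'\|^2/2}$, and $n,p\to\infty$.

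Let $1=\lambda_1>\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\mathcal P$, with eigenfunctions $f_j$ orthonormal in $L^2(\pi\mu)$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $L$, hence of $\hat P=D^{-1}K$. The eigenvectors $\hat f_j$ of $\hat P$ are taken orthonormal for the weights $\hat\pi_i=d_i/\sum_ld_l$. The normalized rows used in [1] are the directions of $(1,\hat F(i))$, where $\hat F=(\hat f_2,\ldots,\hat f_k)$. We use three terms.

- *The embedding converges to $F$* if there are random orthogonal matrices $O$ such that $\frac1n\#\{i:\|\hat F(i)-OF(\xi_i)\|>\eta\}\to0$ for all $\eta>0$.
- *The graph shatters* if, for some $c>0$, w.h.p. at least $n^c$ disjoint pairs satisfy $K_{ij}\ge(1-n^{-c})\max(d_i,d_j)$. Testing on the span of their indicators then gives $\hat\lambda_j\ge1-2n^{-c}$ for all $j\le n^c$.
- *The leading eigenvectors are blind* if $\sum_i\hat\pi_i\hat f_j(i)\psi(\xi_i)\to0$ for each fixed $j\ge2$ and each deterministic sequence of functions $|\psi|\le1$, class indicators included.

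Put $b=\beta\sigma^2$, $\rho=\frac b{1+b}$, $a_1=\frac b2$, $a_2=\frac{\rho(3+\rho)}{2(1+\rho)^2}$, and
$$\Lambda(u)\triangleq\log\frac1{1-\rho^2}+\frac u2\log(1+b)-\frac12\log\big[(1-a_1u)(1+a_2u)\big],\qquad\alpha_c(b)\triangleq\min_{0<u<2/b}\frac{\Lambda(u)}u.$$

*Theorem 2 (Exponential sample size):* Let Assumption 1 hold with $\sigma=1$, $\beta$ fixed and $\frac1p\log n\to\alpha\in(0,\infty)$.

1) If $\alpha>\alpha_c(\beta)$, then $\hat\lambda_j\to\lambda_j$ for each fixed $j$. If also $\lambda_k>\lambda_{k+1}$, the embedding converges to $(f_2,\ldots,f_k)$.
2) If $\alpha<\alpha_c(\beta)$, the graph shatters. On the nonempty interval $\frac32\Lambda(0)<\alpha<\alpha_c(\beta)$, the leading eigenvectors are blind.

Here each $\lambda_j$ is independent of $p$ for large $p$. For smaller samples, define
$$\nu_{\rm pair}=\sqrt5\gamma-\tfrac34\gamma^2-1,\qquad\nu_{\rm hub}=\tfrac12\big(\gamma+\tfrac34\gamma^2-1\big),\qquad\nu(\gamma)=\max(\nu_{\rm pair},\nu_{\rm hub}).$$
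The function $\nu$ increases from $-\frac12$ to $0$ on $[0,\gamma_0]$, where $\gamma_0=\frac23(\sqrt5-\sqrt2)\simeq0.548$. It takes the value $-\vartheta/2$ at
$$\gamma_c(\vartheta)=\tfrac23\min\Big\{\sqrt5-\sqrt{2+\tfrac32\vartheta},\ \sqrt{4-3\vartheta}-1\Big\}.$$

*Theorem 3 (Subexponential sample size):* Let Assumption 1 hold with $\sigma=1$, $\log n=o(p)$ and $\frac{\log p}{\log n}\to\vartheta\in[0,1)$. Let $\liminf\beta p>0$ and $\beta\sqrt{p/\log n}\to\gamma\in[0,\infty]$. Denote by $(\omega_j,v_j)$ the eigenpairs of $\mathrm{Cov}(s)$, in decreasing order.

1) If $\gamma<\gamma_c(\vartheta)$, then $\hat\lambda_{j+1}/\beta\to1+\omega_j$ for each fixed $j$. If also $\omega_{k-1}>\omega_k$, the embedding converges to the principal components $\{v_j^{\sf T}x/\sqrt{1+\omega_j}\}_{j<k}$.
2) If $\gamma_c(\vartheta)<\gamma\le\gamma_0$, then $\hat\lambda_j=n^{\nu(\gamma)+o_P(1)}$ for each fixed $j\ge2$. This exceeds $\lambda_2$ by a power of $n$.
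3) If $\gamma>\gamma_0$, the graph shatters.

For $\gamma_c(\vartheta)<\gamma<\sqrt{2/3}$, the leading eigenvectors are blind.

*Theorem 4 (Noise tolerance):* Let Assumption 1 hold with $\beta$ fixed, $\log n=o(p)$ and $\beta\sigma^2\sqrt{p/\log n}\to\gamma\in[0,\infty]$. Let $(\lambda_j^0,f_j^0)$ be the population eigenpairs for $\sigma=0$.

1) If $\gamma<\gamma_0$, then $\hat\lambda_j\to\lambda_j^0$ for each fixed $j$. If also $\lambda_k^0>\lambda_{k+1}^0$, the embedding converges to $(f_2^0(s),\ldots,f_k^0(s))$.
2) If $\gamma>\gamma_0$, the graph shatters. If also $\gamma<\sqrt{2/3}$, the leading eigenvectors are blind.

## III. Special Cases

Assume first that $\sigma=1$ and $s=\pm s_0\neq0$ with equal probabilities. In case 1) of Theorem 3, the sign of $\hat f_2$ attains the Bayes error $\mathbb P(\mathcal N(0,1)>\|s_0\|)$, up to relabeling. The cause of the breakdown at $\gamma_c$ depends on the sample size. For $\vartheta$ above about $0.507$, that is $n\lesssim p^{1.97}$, it is the appearance of hubs, which are points of unusually small norm. For larger samples, it is the appearance of unusually close pairs.

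Assume now that $\sigma=1$ and $s$ lies on curves or on a manifold. In case 1) of Theorem 3, the embedding is linear in the data, so the method gains nothing over PCA. A fixed bandwidth costs $e^{\alpha_cp}$ samples, where $\alpha_c(1)\simeq0.81$ and
$$\alpha_c(\beta)\sim\tfrac{7+2\sqrt{10}}4\beta^2\quad(\beta\to0),\qquad\alpha_c(\beta)\sim\tfrac12\beta\log\beta\quad(\beta\to\infty).$$
The usual volume count $n\gg\beta^{p/2}$ thus underestimates the exponent by a factor of about $\beta$ when $\beta$ is large.

## IV. Proofs

### A. Proof of Theorem 1 and Corollary 1

We split the kernel into a finite rank part and a remainder, as in [2]. The remainder is handled by decoupling, as for random submatrices [13]; see [14] for related bounds on kernel matrices. The finite rank part is orthogonalized scale by scale, which keeps the error linear in $\tau$.

We use Rudelson's inequality [15], [16] in the following form. Let $y_i$ be at most $n$ independent vectors in a Hilbert space. Put $\Sigma=\sum\mathrm E\,y_i\otimes y_i$, $v=\lceil3\log n\rceil$ and $B=\big\|\max\|y_i\|\big\|_{L^{2v}}$. Then
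$$\Big\|\,\big\|\textstyle\sum y_i\otimes y_i-\Sigma\big\|\,\Big\|_{L^v}\le C\big(B\sqrt{v\|\Sigma\|}+B^2v\big).\tag{2}$$
The ambient dimension does not appear because, after symmetrization, one works in the span of the $y_i$. An $L^v$ bound is exceeded by a factor $e$ with probability at most $n^{-3}$.

*Truncation.* Set $h$ to zero where $|h|>n\tau$, or where either argument has $r>n\tau^2$. By (1), this changes $H$ with probability at most $\delta$, and changes $\mathcal H$ by at most $\sqrt2\tau$ in Hilbert–Schmidt norm. We may thus assume that $|h|\le n\tau$ and $r\le n\tau^2$.

Let $\epsilon=C_0\tau\sqrt{\log n}$ with $C_0$ large. Write $h=h_1+h_0$, where $h_1=\sum\theta_l\,\phi_l\otimes\phi_l$ collects the eigenvalues $|\theta_l|>\epsilon$ of $\mathcal H$. Pythagoras' theorem gives
$$\sum_l\theta_l^2\phi_l(\xi)^2+\int h_0(\xi,\cdot)^2d\mu\le n\tau^2.\tag{3}$$
Hence $|h_1|\le n\tau^2/\epsilon\le n\tau$, on the diagonal as well. Also $|h_0|\le2n\tau$ and $\|\mathcal H_0\|\le\epsilon$.

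*The remainder.* The zero-diagonal matrix $H_0$ is four times the average of its blocks $I\times I^c$ over all subsets $I$. It suffices to bound one block in $L^v$. Given $(\xi_i)_{i\in I}$, its columns $y_j$ are independent, and
$$\|\Sigma\|\le\Big\|\frac1n\sum_{i\in I}h_0(\xi_i,\cdot)\otimes h_0(\xi_i,\cdot)\Big\|.$$
By (2) in $L^2(\mu)$ and (3), the right side has $L^v$ norm at most $C(\epsilon^2+\tau^2v)$.

Given $\xi_j$, the quantity $\|y_j\|^2$ is a sum of independent terms in $[0,4\tau^2]$, with total mean at most $\tau^2$. So $\mathrm Ee^{\|y_j\|^2/4\tau^2}\le2$, and $\max\|y_j\|^2$ has $L^v$ norm at most $C\tau^2v$. A second, conditional, use of (2) gives $\|H_0\|\le C\tau\log n$ outside an event of probability $n^{-3}$.

*The finite rank part.* Let $S=n^{-1/2}\{\phi_l(\xi_i)\}$ and $\Theta=\mathrm{diag}(\theta_l)$. For $a\ge0$, let $S^a$ hold the columns with $2^a\epsilon<|\theta_l|\le2^{a+1}\epsilon$. Since $\|\mathcal H\|\le\sqrt n\tau$, there are at most $1+\log_2n$ blocks. By (3), the rows of $S^{\ge a}$ have norm at most $\tau/(2^a\epsilon)$. For $C_0$ large, (2) gives
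$$\|(S^{\ge a})^{\sf T}S^{\ge a}-I\|\le\eta_a\triangleq2^{-a}/10$$
outside an event of probability $n^{-3}$ for each $a$.

The projection of $S^a$ on the range of $S^{>a}$ then has norm at most $\eta_a/\sqrt{1-\eta_a}$. Subtract it, and let $U^a$ be the polar factor of the result. Then $\|S^a-U^a\|\le3\eta_a$, and the matrix $U$ with blocks $U^a$ has orthonormal columns. Therefore
$$\|(S-U)\Theta\|^2\le\sum_a(3\eta_a2^{a+1}\epsilon)^2\le C\epsilon^2\log n.$$
As $\|S\|\le2$, we get $\|S\Theta S^{\sf T}-U\Theta U^{\sf T}\|\le C\tau\log n$. The matrix $H-H_0$ is $S\Theta S^{\sf T}$ without its diagonal, whose entries are at most $\tau$ in modulus. Map each $\phi_l$ to the corresponding column of $U$, and their orthogonal complement to zero. Both norm bounds follow, and the min–max principle gives the eigenvalue bound.

*The choice $\tau=8R/\sqrt\delta$.* Let $r^*=\max_{i\le n/2}r(\xi_i)$. Jensen's inequality in the remaining points gives $\mathrm Er^*\le2nR^2$. For $t\ge4nR^2$ we have $\mathbb P(r^*>t)\le\frac12$, hence $\lfloor n/2\rfloor\mathbb P(r>t)\le2\mathbb P(r^*>t)$. Integration yields $\mathrm E[r1_{r>4nR^2}]\le12R^2$.

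For $t\ge2nR$, let $N_t$ count the pairs with $|h|>t$ whose two points have $r\le4nR^2$. Such a point has $|h|>t$ with a fresh point with probability at most $1/n$. Hence $\mathrm EN_t^2\le(\mathrm EN_t)^2+3\mathrm EN_t$. With $h^*=\max_{i\ne j}|h(\xi_i,\xi_j)|$, it follows that
$$\frac{\mathrm EN_t}{3+\mathrm EN_t}\le\mathbb P(h^*>t)\le\frac14.$$
Thus $\mathrm EN_t\le4\mathbb P(h^*>t)$. Since $\mathrm E(h^*)^2\le n^2R^2$, integration bounds the contribution of these pairs to $\mathrm E[h^21_{|h|>2nR}]$ by $16R^2$. The other pairs contribute at most $24R^2$. So the left side of (1) is at most $52R^2$ for all $\tau\ge2R$. ∎

From now on, write
$$\zeta_i=\frac{d_i}{nd(\xi_i)}=\frac1n\sum_{j\ne i}P(\xi_i,\xi_j),\qquad\bar L=\frac1n\{\ell(\xi_i,\xi_j)1_{i\ne j}\},$$
so that $L_{ij}=\bar L_{ij}/\sqrt{\zeta_i\zeta_j}$.

For Corollary 1, we may assume that $M\log^2n/n$ is small, since $\|L\|,\|\mathcal L\|\le1$. From $\ell^2=P(\xi,\xi')P(\xi',\xi)$ we get $\ell\le M$ and $\int\ell(\xi,\cdot)^2d\mu\le M$. So (1) holds with $\tau=\sqrt{M/n}$ and $\delta=0$. Bernstein's inequality gives $\max|\zeta_i-1|\le C\sqrt{M\log n/n}$ with probability at least $1-1/n$. The corollary follows. ∎

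### B. Population computations

Let $r=\int\ell(\xi,\cdot)^2d\mu$ and $\chi_t=\int P(\xi,\cdot)^{1+t}d\mu$. We work with bounded $\beta$, in one of two cases:

- Case E: $b$ is fixed and $\frac1p\log n\to\alpha$.
- Case S: $b\to0$ and $b^2p/\log n\to\gamma^2<\infty$.

The value $\gamma=\infty$ will be reached by monotonicity in Section IV-E.

Split $g=(\bar g,w)$ with $\bar g\in\mathbb R^m$. All our functions are products of a signal factor, depending on $(s,\bar g)$, and of $p-m$ noise factors. For one noise coordinate, $\mathcal P$ moves $w$ to $\mathcal N(\rho w,1-\rho)$ and has eigenvalues $1,\rho,\rho^2,\ldots$ Gaussian integration gives
$$\pi=\sqrt{1+\rho}\,e^{-\rho w^2/2},\qquad\ell=\sqrt{1+b}\,e^{-\frac b2(w-w')^2+\frac\rho4(w^2+w'^2)},$$
$$r=\sqrt{\tfrac{1+b}{1+\rho^2}}\,\exp\tfrac{\rho(\rho^2+2\rho-1)w^2}{2(1+\rho^2)},\qquad\chi_t=\tfrac{(1+b)^{t/2}}{\sqrt{1+t\rho}}\exp\tfrac{t(1+t)\rho^2w^2}{2(1+t\rho)}.\tag{4}$$

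The signal factor of $K$ is within a factor $e^{C(1+\|\bar g\|+\|\bar g'\|)}$ of a product of $m$ noise factors. Gaussian integration preserves such a comparison. So every moment below is within a constant factor of the $p$-th power of its one-dimensional value. This remains true after inserting $e^{\epsilon(\|\bar g\|^2+\|\bar g'\|^2)}$ with $\epsilon$ small.

*Lemma 1 (One noise coordinate):* For $0\le u<2/b$,
$$\log\mathrm E\ell^{2+u}=\Lambda(u),\qquad\log\mathrm Er^{1+u}\le\Lambda(u),\qquad\lim_{t\downarrow0}\log\mathrm E\chi_t^{(1+u)/t}\le\Lambda(u).$$
Moreover, $\log\mathrm E[\pi\chi_1]\le\frac32\Lambda(0)$ and $\alpha_c\ge(\frac12+\sqrt2)\Lambda(0)$.

*Proof:* The identity follows by integrating in $(w\pm w')/\sqrt2$. Next, $a_1-a_2=\frac{\rho(\rho^2+2\rho-1)}{(1+\rho)^2(1-\rho)}$, and (4) gives
$$\log\mathrm Er^{1+u}=\Lambda(0)+\tfrac u2\log\tfrac{1+b}{1+\rho^2}-\tfrac12\log(1-(a_1-a_2)u)\le\Lambda(u).$$

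The limit in the third claim is
$$\tilde\Lambda(u)=\tfrac{1+u}2\big(\log(1+b)-\rho\big)-\tfrac12\log\big(1-(1+u)\rho^2\big).$$
Since $\log(1+b)=\Lambda(0)+\log(1+\rho)$, we have $\tilde\Lambda(0)\le\Lambda(0)$. With $a_3=\frac{\rho^2}{1-\rho^2}\le a_1$,
$$2(\Lambda-\tilde\Lambda)'=\rho+\tfrac{a_1}{1-a_1u}-\tfrac{a_3}{1-a_3u}-\tfrac{a_2}{1+a_2u}\ge\rho+a_1-a_3-a_2=\rho-\tfrac\rho{(1+\rho)^2}\ge0.$$

For the fourth claim, $\mathrm E[\pi\chi_1]^{-2}=(1-\rho^2)\big(1-\frac{2\rho^2}{(1+\rho)^2}\big)\ge(1-\rho^2)^3$.

Finally, $\Lambda(u)\ge\Lambda(0)+u\Lambda'(0)+a_1^2u^2/4$, so $\alpha_c\ge\Lambda'(0)+a_1\sqrt{\Lambda(0)}$. The bound $\log(1+\rho)\ge\frac\rho{1+\rho}$ gives $\Lambda'(0)\ge\frac12\Lambda(0)+\frac{a_3}{1+\rho}$. Also $a_1\ge\frac{1+\rho}2\sqrt{a_3}$ and $a_3\ge\Lambda(0)$. Hence $\alpha_c/\Lambda(0)\ge\frac12+\frac1{1+\rho}+\frac{1+\rho}2\ge\frac12+\sqrt2$. ∎

For the full model, it follows that
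$$V\triangleq\tfrac1n\mathrm E[\pi\chi_1]\le Cn^{-1}e^{3p\Lambda(0)/2}.\tag{5}$$
In Case S, $e^{p\Lambda(0)}=n^{\gamma^2+o(1)}$. Expanding (4) to second order in $b$ gives, for fixed $v,t$ and up to factors $n^{o(1)}$,
$$\mathrm E\ell^v=n^{\gamma^2(5v^2-6v)/8},\quad\mathrm Er^v=n^{\gamma^2(v^2+3v)/4},\quad\mathrm E\pi^v=n^{\gamma^2(v^2-v)/4},\quad\mathrm E\chi_t^v=n^{3\gamma^2vt(1+t)/4}.\tag{6}$$

*Population eigenpairs.* Eigenfunctions that involve $w$ have eigenvalues at most $\rho$. After adding finitely many noise coordinates to the signal factor, any fixed number of leading $f_j$ may be taken to depend on $(s,\bar g)$ only. In Theorem 2 the signal operator is fixed, compact, and has a positive kernel, so $\lambda_2<1$ uniformly. In Theorem 4 with $\gamma<\infty$, its kernel converges in $L^2$ to the noiseless one, by dominated convergence.

For Theorem 3, put $q=P(\xi,\xi')/\pi(\xi')$. Let $\tilde\mu$ be the law of $x$ tilted by $e^{-\beta\|x\|^2/2}$, and let $\varphi(x)=\log\int e^{\beta x^{\sf T}y}\tilde\mu(dy)$. Then $q=e^{\beta x^{\sf T}x'-\varphi(x)-\varphi(x')}\int e^\varphi d\tilde\mu$. Under $\tilde\mu$, the vector $y$ is a bounded vector of mean $O(\beta)$ plus an independent $\mathcal N(0,I_p/(1+\beta))$. So $|\varphi(x)|\le C\beta^2(1+\|x\|^2)$ and
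$$\log q=\beta x^{\sf T}x'+O\big(\beta^2(p+\|x\|^2+\|x'\|^2)\big).\tag{7}$$
Apply this to the signal factor alone. It shows that $\beta^{-1}(\ell-\sqrt{\pi\otimes\pi})$ converges in $L^2$ to the inner product kernel on $\mathbb R^m$.

Hence, in Theorems 3 and 4, the population eigenpairs have the limits stated in part 1), up to rotation. It remains to compare $(\hat\lambda_j,\hat f_j)$ with $(\lambda_j,f_j)$.

We also need, for fixed $j$ with $\lambda_j\ge c\beta$ and for every $\epsilon>0$,
$$|f_j|\le C_\epsilon e^{\epsilon\|\bar g\|^2}.\tag{8}$$
Work in the signal factor. In Theorem 3, use $\lambda_j|f_j(\xi)|\le\|q(\xi,\cdot)-1\|_{L^2(\pi\mu)}$ and (7). Otherwise use $\lambda_j|f_j|\le\sqrt{r/\pi}$, which proves (8) when $\rho\to0$. For fixed $\rho$, it gives $|f_j|\le Ce^{a\|\bar g\|^2/2}$ for some $a<1+\rho$. The equation $f_j=\mathcal Pf_j/\lambda_j$ lets us replace $a$ by any number above $\rho^2a/(1-(1-\rho)a)$. The iterates of this map tend to zero, which proves (8).

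### C. Upper bounds on the eigenvalues

In this subsection, $\alpha>\alpha_c$ in Case E and $\gamma\le\gamma_0$ in Case S. In Case E, let $u$ minimize $\Lambda(u)/u$, so that $e^{p\Lambda(u)}\le n^{u-c}$.

*Degrees.* There are $t\in(0,1]$ and $c>0$ such that $\max_i\chi_t(\xi_i)\le n^{t-c}$ w.h.p. In Case E, take $t$ small and use a union bound with the moment $\mathrm E\chi_t^{(1+u)/t}$ of Lemma 1. In Case S, take $t=1$ and $v$ large in (6), noting that $\frac32\gamma_0^2<1$.

Given such a $\xi_i$, truncating $P(\xi_i,\cdot)$ at $n^{1-c/2}$ lowers its mean by at most $n^{-c/2}$. Chernoff's bound for the truncated sum and a union bound yield
$$\min_i\zeta_i\ge1-o(1)\quad\text{w.h.p.}\tag{9}$$
No uniform upper bound on the degrees is needed. Indeed (9), the min–max principle and Theorem 1 give, w.h.p.,
$$\lambda_j^\pm(L)\le(1+o(1))\big(\lambda_j^\pm(\mathcal L)+C\tau\log n\big)\tag{10}$$
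whenever $\ell$ satisfies (1) with $\delta\to0$.

*Choice of $\tau$.* For $v\ge2$ and $v'\ge1$, we may take
$$\delta=n^2(n\tau)^{-v}\,\mathrm E\ell^v+n(n\tau^2)^{-v'}\,\mathrm Er^{v'}.$$
In Case E, choose $v=2+u$ and $v'=1+u$. By Lemma 1, $\delta\to0$ for $\tau=n^{-c}$ with $c$ small. In Case S, choose $v=4/(\sqrt5\gamma)$ and $v'=2/\gamma$, or both large if $\gamma=0$. By (6), $\delta\to0$ for $\tau=n^{\nu(\gamma)+\epsilon}$, for every $\epsilon>0$.

Thus $\tau\log n=o(\beta)$ in part 1) of Theorems 2 and 4. The same holds in part 1) of Theorem 3 when $\beta\ge p^{-1/2}$.

Passing to subsequences, there remains the *wide case* $c/p\le\beta\le p^{-1/2}$. There, (6) and (7) show that $\pi$ and $(q-1)/(\beta\sqrt p)$ have bounded moments of every fixed order. So $h=\ell-\sqrt{\pi\otimes\pi}=\sqrt{\pi\otimes\pi}\,(q-1)$ satisfies (1) with $\tau=n^\epsilon\beta\sqrt{p/n}$ and $\delta\to0$. The matrix $\bar L-H$ is of rank one minus a positive diagonal. Hence $\lambda^+_{j+1}(\bar L)\le\lambda_j^+(H)\le\lambda_{j+1}+o(\beta)$.

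In part 1) of all three theorems, we conclude that
$$\hat\lambda_j\le\lambda_j+o_P(\beta),\qquad j\ge2.\tag{11}$$

### D. The convergent phase

Write $\pi_i=\pi(\xi_i)$, so that $\hat\pi_i\propto\pi_i\zeta_i$. We first record two estimates, valid whenever $V\to0$.

We have $\mathrm E[(\zeta_i-1)^2\mid\xi_i]\le2\chi_1(\xi_i)/n$. Jensen's inequality also gives $\pi(\xi')^2\le\int\pi(\xi)P(\xi,\xi')^2\mu(d\xi)$. So, for $\psi$ bounded or satisfying (8), the Cauchy–Schwarz and Chebyshev inequalities give
$$\frac1n\sum_i\pi_i\zeta_i\psi(\xi_i)=\mathrm E[\pi\psi]+O_P(\sqrt V).\tag{12}$$
In particular, $\hat\pi_i=(1+o_P(1))\pi_i\zeta_i/n$, uniformly in $i$.

Next, $\zeta_i(\hat P\psi-\mathcal P\psi)_i=\frac1n\sum_{j\ne i}P(\xi_i,\xi_j)\big(\psi(\xi_j)-\mathcal P\psi(\xi_i)\big)$. Given $\xi_i$, the terms are independent and centered. Computing the variance gives
$$\|\hat P\psi-\mathcal P\psi\|_{\hat\pi}^2=O_P(V)\tag{13}$$
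when (9) holds. For bounded $\psi$, (13) holds without (9), because the indices with $\zeta_i<\frac12$ contribute at most $\frac Cn\sum\pi_i(\zeta_i-1)^2=O_P(V)$.

Now consider part 1) of the theorems. For fixed $j\ge2$ with $\lambda_j\ge c\beta$, let $F_j$ be the vector $\{f_j(\xi_i)\}$ minus its $\hat\pi$-mean. By (12), this mean tends to zero and $\langle F_j,F_l\rangle_{\hat\pi}\to1_{j=l}$. By (13),
$$\|\hat PF_j-\lambda_jF_j\|_{\hat\pi}=O_P(\varepsilon_n),\qquad\varepsilon_n=\sqrt V.\tag{14}$$

In the wide case, (14) holds with $\varepsilon_n=\beta\sqrt{p/n}$ instead. To see this, write $\psi_i=f_j(\xi_i)$ and $\bar\psi=\sum\pi_l\psi_l/\sum\pi_l=O_P(1)$. Then $n\zeta_i(\hat P\psi-\lambda_j\psi-\bar\psi)_i$ equals
$$\sum_{l\ne i}\pi_l\big[(q_{il}-1)\psi_l-\lambda_jq_{il}\psi_i\big]-\bar\psi\sum_{l\ne i}\pi_l(q_{il}-1)-\pi_i(\psi_i-\bar\psi).$$
Both sums have conditionally independent centered terms, of size $O(\beta\sqrt p)$ in every $L^v$. Also $1/n=O(\varepsilon_n)$. Projecting away from the constants gives (14).

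In all cases,
$$e^{p\Lambda(0)/4}\,\varepsilon_n^2/\beta^2\le n^{-c}.\tag{15}$$
In Theorem 2, this follows from (5) and $\alpha>\alpha_c>\frac74\Lambda(0)$. In Theorem 4, it follows from $\frac74\gamma_0^2<1$. In Theorem 3, it follows from $\frac74\gamma^2\le\gamma+\frac34\gamma^2<1-\vartheta$, or from $\vartheta<1$ in the wide case.

Testing on the span of $1_n,F_2,\ldots,F_j$ gives $\hat\lambda_j\ge\lambda_j-o_P(\beta)$, which matches (11). If $\lambda_j^0=0$ in Theorem 4, use instead (10) for the negative eigenvalues, as $\mathcal L\succeq0$.

Under the gap assumption, (11) and (14) put each of $F_2,\ldots,F_k$ within $O_P(\varepsilon_n/\beta)$ of the span of $\hat f_2,\ldots,\hat f_k$. Thus $(F_2,\ldots,F_k)=A\hat F+Z$, with $AA^{\sf T}\to I$ and $\|Z\|_{\hat\pi}=O_P(\varepsilon_n/\beta)$.

The weights $\hat\pi$ may sit on a vanishing fraction of the data, so one more step is needed. By (4),
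$$\log\pi(\xi)=-\tfrac p2\big(\rho-\log(1+\rho)\big)+O_P(\sqrt{\log n})\ge-\tfrac p4\Lambda(0)-o_P(\log n).$$
With (9), all but $o_P(n)$ indices thus have $n\hat\pi_i\ge n^{-c/2}e^{-p\Lambda(0)/4}$, where $c$ is the constant in (15). The mean of $\|Z(i)\|^2$ over these indices is $O_P(n^{-c/2})$. This proves part 1) of Theorems 2–4. ∎

### E. Close pairs and shattering

In Case E, or in Case S with $\gamma>0$, let $\Psi(u)=\lim p\Lambda(u)/\log n$. It equals $\Lambda(u)/\alpha$ and $\gamma^2(1+\frac74u+\frac58u^2)$ respectively, and is strictly convex. Put $\Delta(u)=(2+u)\Psi'(u)-\Psi(u)$.

*Lemma 2 (Close pairs):* Let $u\ge0$ satisfy $\Delta(u)<2$, and let $\epsilon>0$ be small. W.h.p., at least $n^{2-\Delta(u)-2\epsilon}$ pairs satisfy
$$K_{ij}\ge n^{\Psi'(u)-1-2\epsilon}\max(d_i-K_{ij},\,d_j-K_{ij}).$$

*Proof:* Let $Q$ have density $G=\ell^{2+u}/\mathrm E\ell^{2+u}$ with respect to $\mu\otimes\mu$, and marginal density $G_1$. Under $Q$, each of $\log P$, $\log G$ and $\log G_1$ is the sum of an $O_P(1)$ signal term and of $p-m$ i.i.d. terms of variance $O(b^2)$. So each fluctuates by $O_P(\sqrt{\log n})$.

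As $\log P-\log\ell$ is antisymmetric, $\log P/\log n\to\Psi'(u)$. Likewise $\log G/\log n\to\Delta$. Superadditivity of relative entropy gives $\log G_1/\log n\le\Delta/2+o_P(1)$. Hence there is a symmetric set $\mathcal T$, with $Q(\mathcal T)\to1$, on which
$$P\ge n^{\Psi'(u)-\epsilon},\qquad G\le n^{\Delta+\epsilon},\qquad G_1\le n^{\Delta/2+\epsilon}.$$

The average of $(G1_{\mathcal T})(\xi_i,\xi_j)$ over $i\ne j$ has mean $1-o(1)$. Its variance is at most $C(n^{\Delta/2+\epsilon-1}+n^{\Delta+\epsilon-2})$, so it tends to one.

Discard the pairs for which $d_i-K_{ij}>n^{1+\epsilon}d(\xi_i)$, or the same holds for $j$. Given $\xi_i,\xi_j$, this has probability at most $2n^{-\epsilon}$ by Markov's inequality. The average therefore still tends to one. Each remaining term is at most $n^{\Delta+\epsilon}$, and each nonzero one has the stated property. ∎

Suppose that $\alpha<\alpha_c$ or $\gamma_0<\gamma<\infty$. Since $\gamma_0^{-2}=\frac74+\sqrt{5/2}$, both conditions say that $\min_u\Psi(u)/u>1$. The minimizer $u^*$ then has $\Psi'(u^*)>1$, and $\Psi(u)>u\Psi'(u)$ on $[0,u^*)$.

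If $\Psi'(0)\le1$, choose $u_0\in[0,u^*)$ with $\Psi'(u_0)=1$. Then $\Delta(u_0)<2$. For $u$ slightly above $u_0$, we have $\Delta(u)<2$ and $\Psi'(u)>1$. Lemma 2 shows that the graph shatters. The pairs are disjoint because each carries more than half of both its degrees.

If $\Psi'(0)>1$, or if $\gamma=\infty$, first lower $\beta$ until $\Psi'(0)=1$. The argument then applies with $u_0=0$. The property $\sum_{l\ne i,j}K_{il}/K_{ij}\le n^{-c}$ persists when $\beta$ is raised again, because each ratio is below one and is raised to a power above one. All the shattering claims follow. ∎

### F. The intermediate phase

Let $\gamma_c<\gamma\le\gamma_0$ in Theorem 3, and set $L'=L-\sqrt{\hat\pi}\sqrt{\hat\pi}^{\sf T}$. Here $\lambda_2=n^{-\vartheta/2+o(1)}$ and $\nu>-\vartheta/2$. So (10) gives $N\triangleq\|L'\|\le n^{\nu+o_P(1)}$. We prove the matching lower bound.

By (6) with $v=2/\gamma$, $\max\pi_i\le n^{\gamma-\gamma^2/4+o_P(1)}$. Using $\zeta_i\le2+(\zeta_i-1)^2$ and $V\le n^{3\gamma^2/2-1+o(1)}$, we obtain, w.h.p.,
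$$V+\max_i\hat\pi_i\le n^{2\nu_{\rm hub}-c}.\tag{16}$$

Let $L'_\pm$ be the positive and negative parts of $L'$. Since $L_{ii}=0$, we have $(L'_-)_{ii}=(L'_+)_{ii}+\hat\pi_i$. Hence
$$\|L_i\|^2=\hat\pi_i+(L'^2)_{ii}\le2N(L'_+)_{ii}+2\hat\pi_i.$$
Take $\theta^2\ge4\max\hat\pi_i$, and let $T$ be the sum of $\|L_i\|^2$ over the rows of norm at least $\theta$. There are at most $T/\theta^2$ such rows. Summing over them gives, for every $t>0$,
$$T\le4N\big(tT/\theta^2+N\#\{j\ge2:\hat\lambda_j>t\}\big).$$
So at least $T/(8N^2)$ nontrivial eigenvalues exceed $\theta^2/(8N)$. In view of (16), it suffices to find, for each small $\eta>0$, a level $\theta=n^{\nu-O(\eta)}$ with $T\ge n^{2\nu+c\eta}$.

*Pairs.* If $\nu=\nu_{\rm pair}$, apply Lemma 2 with $2+u=4(1-\eta)/(\sqrt5\gamma)$. Then $\Delta=2(1-\eta)^2$ and $\Psi'(u)-1=\nu-\sqrt5\gamma\eta$. We get $n^{4\eta-2\eta^2-o(1)}$ entries of $L$ of size at least $\theta=n^{\nu-\sqrt5\gamma\eta-o(1)}$. This suffices because $2\sqrt5\gamma_0<4$.

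*Hubs.* Otherwise $\nu_{\rm hub}>\nu_{\rm pair}$, which forces $\gamma<2/5$. A fourth moment bound and (6) give
$$\mathbb P(\max\zeta_i>2)\le C\big(n^{-2}\mathrm E\chi_3+n^{-1}\mathrm E\chi_1^2\big)\to0.$$
So $L\ge\bar L/2$ entrywise, w.h.p. Consider the points with $\|\bar g\|\le1$ and $\|w\|^2\le p-2(1-\eta)\sqrt{p\log n}$. By moderate deviations for the chi-square law, there are $n^{2\eta-\eta^2+o_P(1)}$ of them. At each of them, (4) gives
$$r\ge n^{(1-\eta)\gamma+\frac34\gamma^2-o(1)},\qquad r^{-2}\int\ell(\xi,\cdot)^4d\mu\le n^{\frac92\gamma^2+o(1)}=o(n).$$
By Chebyshev's inequality, all but a vanishing fraction of these points satisfy $\|\bar L_i\|^2\ge r(\xi_i)/(2n)\ge n^{2\nu-\gamma\eta-o(1)}$. This suffices because $\gamma<2$. Part 2) of Theorem 3 follows. ∎

### G. Blindness

In all the stated ranges, $V\to0$ by (5). The interval in Theorem 2 is nonempty by Lemma 1.

Let $|\psi|\le1$ and fix an integer $t\ge1$. Apply (13) to $\psi,\mathcal P\psi,\ldots,\mathcal P^{t-1}\psi$, and use that $\hat P$ is a contraction. This gives $\|\hat P^t\psi-\mathcal P^t\psi\|_{\hat\pi}=O_P(\sqrt V)$. Markov's inequality gives $\|\mathcal P^t\psi-\mathrm E[\pi\psi]\|_{\hat\pi}=O_P(\lambda_2^t)$, uniformly in $t$. Since $\hat f_j$ is orthogonal to the constants,
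$$\hat\lambda_j^t\,|\langle\hat f_j,\psi\rangle_{\hat\pi}|\le O_P(\lambda_2^t)+O_P(\sqrt V).$$
In the intermediate phase, take $t=1$ and use (16) with part 2) of Theorem 3. When the graph shatters, $\hat\lambda_j\to1$ while $\lambda_2$ stays away from one. Let then $n\to\infty$, followed by $t\to\infty$. ∎

## V. Concluding Remarks

For a fixed signal in isotropic noise of fixed level, the linear behavior seen in [4] for classes of equal covariance is not confined to $n$ proportional to $p$. With $p^{1+\epsilon}\le n\le e^{o(p)}$, narrowing the Gaussian kernel produces spurious eigenvalues before it produces any nonlinear gain. The classical theory takes over at $n=e^{\alpha_cp}$.

Several points are not settled here. We do not treat the critical values themselves, a nonzero diagonal, or class-dependent covariances. Blindness is proved only on the stated intervals; beyond them we prove only shattering. Blindness also concerns degree-weighted correlations, and does not by itself bound the error of every rounding procedure. Finally, since the failures come from a few heavy rows, trimming those rows might lower the sample size required.

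## References

[1] A. Y. Ng, M. Jordan, and Y. Weiss, "On spectral clustering: Analysis and an algorithm," *NIPS*, 2001.

[2] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, 2000.

[3] U. von Luxburg, M. Belkin, and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, 2008.

[4] R. Couillet and F. Benaych-Georges, "Understanding big data spectral clustering," *IEEE CAMSAP*, 2015.

[5] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Statist.*, 2016.

[6] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, 2010.

[7] X. Ding and H.-T. Wu, "Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud," arXiv:2011.10725.

[8] N. El Karoui and H.-T. Wu, "Graph connection Laplacian methods can be made robust to noise," *Ann. Statist.*, 2016.

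[9] S. Li and T. Schramm, "Spectral clustering in the Gaussian mixture block model," arXiv:2305.00979.

[10] M. Fernandez V and Y. Zhu, "Spectral concentration and recovery in sparse high-dimensional random geometric graphs," arXiv:2607.14304.

[11] G. Biroli and M. Mézard, "Kernel density estimators in large dimensions," preprint, 2024.

[12] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, 2000.

[13] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math.*, 2008.

[14] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," preprint, 2025.

[15] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[16] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, 2010.
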